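\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,dsfont,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\He}{He}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fH}{\mathfrak{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
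\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Chaotic hedging with neural integrands of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how many neurons each integrand needs in the chaotic hedging method of Neufeld and Schmocker. Under their integrability assumptions and a regularity condition on the activation function, we show that $k$ neurons per integrand reproduce the chaos expansion up to order $2k$ in $L^p$. If the activation function also solves a linear differential equation with polynomial coefficients (e.g., GELU, ELU, erf, arctan) and the market has a non-degenerate Gaussian component, then this is optimal: order $2k+1$ is not reached, however many iterated integrals of whatever order are combined. For tanh and the sigmoid, we prove the same threshold when $k=1$. This disproves the universal approximation theorem stated by Neufeld and Schmocker for single-neuron integrands. In particular, in a Brownian market their algorithm with tanh cannot hedge an Asian call with three fixing dates to arbitrary accuracy.
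\end{abstract}

\maketitle

\section{Introduction}

We consider the approximation and hedging of financial derivatives written on a $d$-dimensional continuous semimartingale $X=(X_t)_{t\in[0,T]}$. Put $W(g)_t:=\int_0^t g(s)^\top dX_s$ for a deterministic function $g$. The $n$-fold iterated Stratonovich integral of $g^{\otimes n}$ equals $W(g)_T^n/n!$, and Neufeld and Schmocker \cite{NS} proved that these random variables span a dense subspace of $L^p$ if $X$ is sufficiently integrable. They turn this chaos expansion into a fast hedging method by taking each integrand to be a single neuron $t\mapsto\rho(at+b)$, so that only a linear regression remains once $a$ and $b$ have been drawn at random.

According to \cite[Proposition~5.3 and Theorem~5.4]{NS}, nothing is lost in this step if $\rho$ is continuous and non-polynomial.\footnote{All references to \cite{NS} are to the version dated January 28, 2026.} The proof, however, approximates $g$ by a sum $\varphi$ of many neurons and then uses $\varphi^{\otimes n}$, which contains products of different neurons. It therefore gives denseness only if the \emph{width}, i.e.~the number of neurons inside one integrand, may grow with the accuracy. This leaves open whether one neuron is enough and, if not, how many are needed.

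In our paper, we show that for a large class of activation functions each neuron accounts for exactly two orders of the chaos expansion. The sufficiency part rests on a universal approximation theorem for the products $\rho(as+b)\rho(at+b)$. It is a second-order counterpart of the theorem of Leshno, Lin, Pinkus, and Schocken \cite{LLPS} (see \cite{SP} for a recent first-order result in $L^2$). For the necessity part, we construct homogeneous polynomials with square-integrable kernels that vanish on all networks of a given width.

The role of such polynomials is classical. In finite dimensions, ridge functions with prescribed directions are dense if and only if no non-zero homogeneous polynomial vanishes on these directions \cite{VK,LP}, and the same condition governs the Cram\'er-Wold theorem \cite{CFR}. On Wiener space, the closest result known to us is due to F\"ollmer, Wu, and Yor \cite{FWY}. They construct measures that are equivalent to Wiener measure, differ from it, and have the same $k$-dimensional marginals, which corresponds to indicator functions as integrands. For neural integrands, the difficulty is to produce the polynomial. Counting parameters is not enough, because for specially designed activation functions a single neuron approximates every continuous function on an interval (cf.~\cite{MP}). We use instead the elimination argument of Lipshitz \cite{Lip} and Zeilberger \cite{Zei} for holonomic functions, and the addition theorem for tanh.

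Furthermore, our lower bounds do not limit the number of features or the size of their coefficients, in contrast to separation results such as \cite{ZB,Bru}. The universality results in \cite{CST,KLS} concern other architectures and do not bound the width of an integrand.

\subsection{Overview of the main results}

Let $\cC_N$ be the span of all $W(g)_T^n$ with $n\le N$, and let $\cC_{\infty,k}$ be the span of all $W(\varphi)_T^n$ with $n$ arbitrary and $\varphi$ of width $k$. Our main result is that, with closure in $L^p(\PP)$ for any $p\in[1,\infty)$,
\begin{equation}\label{EqIntro}
\cC_N\subseteq\overline{\cC_{\infty,k}}\qquad\Longleftrightarrow\qquad N\le 2k.
\end{equation}
The implication ``$\Leftarrow$'' holds in every market considered in \cite{NS} and for every \emph{regular} activation function, a class that contains tanh, the sigmoid, softplus, GELU, ELU, erf, and arctan (see Theorem~\ref{ThmUpper}). Hence, width $\lceil n/2\rceil$ at order $n$ restores universality, independently of the accuracy and of $d$.

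The implication ``$\Rightarrow$'' holds if $X$ has in addition a non-degenerate Gaussian component, and if either $\rho$ is \emph{holonomic} (e.g., GELU, ELU, erf, arctan) and $k$ is arbitrary, or $\rho$ is tanh or the sigmoid and $k=1$ (see Theorem~\ref{ThmLower}). The case of tanh with $k=1$ is the one implemented in \cite{NS}. Under the same assumptions, the threshold for hedging strategies is $2k+1$. For tanh with $k\ge2$, we do not decide whether ``$\Rightarrow$'' holds.

In a Brownian market, these results yield the exact worst-case errors over Malliavin-Sobolev balls (see Corollary~\ref{CorSobolev}). For tanh, we also exhibit a claim that is replicated by one trade, but for which every strategy of \cite[Algorithm~1]{NS} has a relative $L^2$-error above $5\%$ (see Example~\ref{ExExplicit}).

\subsection{Outline}

Section~\ref{SecSetting} lists the assumptions on the market and the activation function, and Section~\ref{SecInt} introduces integrands of bounded width. The approximation results are stated in Section~\ref{SecUpper} and the matching lower bounds in Section~\ref{SecLower}. We apply the latter to concrete derivatives in Section~\ref{SecEx}. The proofs are collected in Section~\ref{SecProofs}.

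\subsection{Notation}

We write $\ii$ for the imaginary unit, $e_1,\dots,e_d$ for the standard basis of $\R^d$, $g^1$ for the first component of $g$, and $\widehat u(\xi):=\int e^{-\ii\xi x}u(x)dx$. The monic Hermite polynomials for the standard normal law are denoted by $\He_n$. For a process $V$, we set $\Vert V\Vert_{S^p}:=\Vert\sup_{t\le T}|V_t|\Vert_{L^p(\PP)}$, and $\dist_p$ is the distance in $L^p(\PP)$. Tensor powers of $C([0,T];\R^d)$ carry the projective norm, so that their continuous linear functionals are the bounded multilinear forms, and $\sym$ denotes symmetrization.

\section{Market models and activation functions}\label{SecSetting}

Let $X$ be a $d$-dimensional continuous semimartingale on $(\Omega,\mathcal A,\PP)$ with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. We write $X=X_0+A+M$, where $A$ has finite variation and $M$ is a local martingale. The first assumption is \cite[Assumption~2.1]{NS}, while the second is needed only for the lower bounds.

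\begin{assumption}\label{AssInt}
The value $X_0$ is constant, and there is $\varepsilon>0$ with $\E[e^{\varepsilon\Vert X_t\Vert}]<\infty$ for all $t\in[0,T]$. Moreover, $\int_0^T\Vert dA_t\Vert$ and $\Vert\langle M\rangle_T\Vert$ have moments of all orders.
\end{assumption}

\begin{assumption}[Gaussian component]\label{AssGauss}
In a possibly larger filtration, we have
\begin{equation*}
dX_t=-\kappa X_t\,dt+\sigma_t\,dB_t+dY_t,
\end{equation*}
where $\kappa\in\R$, $B$ is a $d$-dimensional Brownian motion, $\sigma$ is a continuous adapted process with values in the invertible $d\times d$ matrices, $Y$ is a continuous semimartingale, and $(\sigma,Y)$ is independent of $B$.
\end{assumption}

Both assumptions hold for Brownian motion. They also hold for the stochastic volatility models in \cite[Sections~6.2 and~6.3]{NS}, provided that the variance stays positive definite and the correlation has norm less than one. There, $B$ is the part of the price noise that is independent of the volatility noise.

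\begin{definition}\label{DefAct}
We call an activation function $\rho\in C(\R)$
\begin{enumerate}
\item \emph{regular} if $\rho^2$ is not a polynomial and, for some $m\ge1$, the distributional derivative $r:=\rho^{(m)}$ is a non-zero element of $L^2(\R)$ that is smooth outside a bounded interval, with $r^{(j)}(x)=O(|x|^{-2-j})$ as $|x|\to\infty$ for every $j\ge0$;
\item \emph{holonomic} if $L\rho=0$ in the sense of distributions for some non-zero linear differential operator $L$ with real polynomial coefficients;
\item \emph{logistic} if $\rho(x)=\alpha+\beta\tanh(\gamma x+\delta)$ with real constants satisfying $\beta\gamma\ne0$.
\end{enumerate}
\end{definition}

\begin{example}
The functions erf, arctan, $e^{-x^2}$, softsign, and hard tanh are regular with $m=1$, while GELU and ELU (with parameter one) are regular with $m=2$. All of them are holonomic. For instance, GELU satisfies $(2-x^2)\rho'''=(x^3-4x)\rho''$, ELU satisfies $x(\rho'''-\rho'')=0$, hard tanh satisfies $(x^2-1)\rho''=0$, and softsign satisfies $x^2((1-x^2)^2\rho')'''=0$. Logistic functions, which include tanh and the sigmoid, are regular, and so are softplus and SiLU.
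\end{example}

\section{Iterated integrals with integrands of bounded width}\label{SecInt}

All deterministic integrands $g:[0,T]\to\R^d$ are taken to be c\`agl\`ad. Following \cite{NS}, they form the space $L^p(X)$ with norm
\begin{equation*}
\Vert g\Vert_{L^p(X)}:=\Big\Vert\int_0^T|g(t)^\top dA_t|\Big\Vert_{L^p(\PP)}+\Big\Vert\Big(\int_0^Tg(t)^\top d\langle M\rangle_t\,g(t)\Big)^{1/2}\Big\Vert_{L^p(\PP)}.
\end{equation*}
Since iterated Stratonovich integrals of tensor powers are multiples of powers of $W(g)$ by \cite[Proposition~3.10]{NS}, we work with the latter. For $N\in\N\cup\{\infty\}$, and with $n$ always finite, the payoffs and the terminal wealths of order at most $N$ are
\begin{align*}
\cC_N&:=\linspan\big\{W(g)_T^n:\ 0\le n\le N,\ g\text{ c\`agl\`ad}\big\},\\
\cH_N&:=\R+\linspan\Big\{\int_0^TW(g)_t^{n-1}h(t)^\top dX_t:\ 1\le n\le N,\ g,h\text{ c\`agl\`ad}\Big\}.
\end{align*}
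Let $\Theta^p(X)$ consist of the predictable processes $\theta$ for which $\int_0^T|\theta^i_tdA^i_t|$ and $(\int_0^T(\theta^i_t)^2d\langle M^i\rangle_t)^{1/2}$ belong to $L^p(\PP)$ for all $i$. We use the following known facts.

\begin{proposition}[{\cite[Lemmas~3.2, 3.5, 7.4 and Theorems~4.2, 4.4]{NS}}]\label{PropNS}
Let Assumption~\ref{AssInt} hold and let $p\in[1,\infty)$.
\begin{enumerate}
\item\label{NS1} There are constants with $\Vert W(g)\Vert_{S^p}\le C\Vert g\Vert_{L^p(X)}\le C'\Vert g\Vert_\infty$ for all $g$, and $C([0,T];\R^d)$ is dense in $L^p(X)$.
\item\label{NS2} Every $G\in L^p(\Omega,\mathcal F_T,\PP)$ satisfies $\dist_p(G,\cC_\infty)=0$ and
\begin{equation*}
\dist_p(G,\cH_\infty)\le\inf_{(c,\theta)\in\R\times\Theta^p(X)}\Big\Vert G-c-\int_0^T\theta_t^\top dX_t\Big\Vert_{L^p(\PP)}.
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{definition}
A \emph{neuron} is a function $[0,T]\ni t\mapsto\rho(at+b)\in\R^d$ with $a,b\in\R^d$, where $\rho$ acts on each component. The set of \emph{networks of width $k\in\N$} is
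\begin{equation*}
\cN_{d,k}:=\Big\{\sum_{j=1}^kc_j\,\rho(a_j\cdot+b_j):\ c_j\in\R,\ a_j,b_j\in\R^d\Big\}.
\end{equation*}
We define $\cC_{N,k}$ and $\cH_{N,k}$ like $\cC_N$ and $\cH_N$, but with $g\in\cN_{d,k}$ and $h\in\cN_{d,1}$. Moreover, $\cR_k$ is the span of all integrable random variables $\eta(W(\varphi_1)_T,\dots,W(\varphi_k)_T)$ with neurons $\varphi_1,\dots,\varphi_k$ and measurable $\eta:\R^k\to\R$.
\end{definition}

Note that $\cC_{\infty,k}\subseteq\cR_k$. The approximants in \cite[Theorems~5.4 and~5.9]{NS} take values in $\cC_{\infty,1}$. The terminal wealth of every strategy in \cite[Algorithm~1]{NS} lies in $\cH_{\infty,1}$, whether the neurons are random or trained.

\section{Approximation up to order $2k$}\label{SecUpper}

In this section, we show that $k$ neurons per integrand suffice up to order $2k$. The proofs are given in Section~\ref{SecProofsUpper}.

\subsection{Tensor-valued neural networks}

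The key step is the case $k=1$, which does not involve the market.

\begin{theorem}[Second-order universal approximation]\label{ThmQuad}
Let $\rho$ be regular, and let $\Lambda$ be a bounded symmetric bilinear form on $C([0,T];\R^d)$. If $\Lambda(\varphi,\varphi)=0$ for every neuron $\varphi$, then $\Lambda=0$.
\end{theorem}

\begin{remark}
It is not enough that $\rho$ is non-polynomial. For $\rho=\sin$, the operator $\partial_s^2-\partial_t^2$ annihilates all products $\rho(as+b)\rho(at+b)$. For ReLU, the operator $\partial_s^2\partial_t^2$ does so on $\{s<t\}$. Finally, $\rho(x)=\sqrt{1+x^2}$ violates only the condition on $\rho^2$, and $\Lambda(g,h):=\int_0^Twgh\,dt$ is a counterexample for every non-zero continuous $w$ orthogonal to $1,t,t^2$.
\end{remark}

\begin{proposition}\label{PropTensor}
Let $\rho$ be regular and let $1\le n\le2k$. Then, for every $g\in C([0,T];\R^d)$, the tensor $g^{\otimes n}$ lies in the closure of $\linspan\{\varphi^{\otimes n}:\varphi\in\cN_{d,k}\}$.
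\end{proposition}

\subsection{Financial derivatives and $L^p$-hedging}

We now pass from tensors to random variables.

\begin{theorem}[Approximation with bounded width]\label{ThmUpper}
Let Assumption~\ref{AssInt} hold, let $\rho$ be regular, and let $p\in[1,\infty)$ and $0\le n\le2k$. Then, for all c\`agl\`ad $g,h$ and with closures in $L^p(\PP)$,
\begin{align*}
W(g)_T^n&\in\overline{\linspan}\big\{W(\varphi)_T^n:\varphi\in\cN_{d,k}\big\},\\
\int_0^TW(g)_t^nh(t)^\top dX_t&\in\overline{\linspan}\Big\{\int_0^TW(\varphi)_t^n\psi(t)^\top dX_t:\varphi\in\cN_{d,k},\ \psi\in\cN_{d,1}\Big\}.
\end{align*}
In particular, $\cC_{2k,k}$ is dense in $\cC_{2k}$, and $\cH_{2k+1,k}$ is dense in $\cH_{2k+1}$.
\end{theorem}

This gives a universal version of \cite[Algorithm~1]{NS} in which training is still a linear regression.

\begin{corollary}[Random neural networks]\label{CorRandom}
Let Assumption~\ref{AssInt} hold and let $\rho$ be regular. For $n\ge0$, set $k_n:=\max(1,\lceil n/2\rceil)$, and draw the parameters of $(\varphi_{n,j},\psi_{n,j})\in\cN_{d,k_n}\times\cN_{d,1}$, $j\in\N$, on a separate probability space, independently and from one law with full support. Then, for almost every draw, Proposition~\ref{PropNS}~\ref{NS2} remains true with $\cC_\infty$ and $\cH_\infty$ replaced by
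\begin{equation*}
\linspan\big\{W(\varphi_{n,j})_T^n\big\}_{n,j}\qquad\text{and}\qquad\R+\linspan\Big\{\int_0^TW(\varphi_{n,j})_t^n\psi_{n,j}(t)^\top dX_t\Big\}_{n,j}.
\end{equation*}
\end{corollary}

\section{Non-approximability at order $2k+1$}\label{SecLower}

In this section, we show that Theorem~\ref{ThmUpper} is optimal in the following cases. The proofs are given in Section~\ref{SecProofsLower}.

\begin{assumption}\label{AssRho}
Either $\rho$ is holonomic and $k\in\N$ is arbitrary, or $\rho$ is logistic and $k=1$.
\end{assumption}

\subsection{Polynomial identities of neural networks}

By a \emph{form of degree $n$} with kernel $f\in L^2([0,T]^n)$, we mean the map
\begin{equation*}
L^2([0,T];\R^d)\ni g\quad\mapsto\quad F(g):=\int_{[0,T]^n}f(t_1,\dots,t_n)\,g^1(t_1)\cdots g^1(t_n)\,dt.
\end{equation*}

\begin{proposition}\label{PropForm}
Let Assumption~\ref{AssRho} hold. Then, there is $J=J(\rho,k)\in\N$ with the following property. If $S\in(0,T]$ and $g$ is a scalar step function with at least $J$ jumps in $(0,S)$, then some form $F$ of degree $2k+1$ with kernel supported in $[0,S]^{2k+1}$ satisfies
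\begin{equation*}
F(\varphi)=0\quad\text{for all }\varphi\in\cN_{d,k},\qquad\text{but}\qquad F(ge_1)\ne0.
\end{equation*}
In the logistic case, one can take $J=2$.
\end{proposition}

\subsection{Financial derivatives and $L^p$-hedging}

A form with square-integrable kernel defines a multiple Wiener-It\^o integral with respect to the Gaussian component of $X$. We modify this integral into a bounded random variable that is orthogonal to all features of width $k$. Thus, we obtain lower bounds in $L^1(\PP)$, and hence in every $L^p(\PP)$.

\begin{theorem}[Non-approximability with bounded width]\label{ThmLower}
Let Assumptions~\ref{AssInt}, \ref{AssGauss}, and~\ref{AssRho} hold.
\begin{enumerate}
\item\label{Low1} There is $G\in\cC_{2k+1}$ with $\dist_1(G,\cR_k)>0$.
\item\label{Low2} There is $G\in\cH_{2k+2}$ with $\dist_1(G,\cH_{\infty,k})>0$.
\item\label{Low3} There is a bounded $\mathcal F_T$-measurable $Z\ne0$ with $\E[ZG]=0$ for all $G\in\cR_k+\cH_{\infty,k}$.
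\end{enumerate}
If $\rho$ is also regular, then for every $p\in[1,\infty)$ the $L^p(\PP)$-closure of $\cC_{\infty,k}$ contains $\cC_N$ if and only if $N\le2k$, and that of $\cH_{\infty,k}$ contains $\cH_N$ if and only if $N\le2k+1$.
\end{theorem}

\begin{remark}
Taking $k=1$, $\rho=\tanh$, and a Brownian motion $X$ shows that \cite[Propositions~5.3 and~5.8, Theorems~5.4 and~5.9]{NS} do not hold as stated. The hedging results \cite[Theorems~5.11 and~5.12]{NS} are not contradicted, since they allow unbounded width, unlike \cite[Algorithm~1]{NS}.

Moreover, the density $1+Z/(2\Vert Z\Vert_\infty)$ defines an equivalent probability measure that changes the law of $X$, but not the law of $(W(\varphi_1)_T,\dots,W(\varphi_k)_T)$ for any $k$ neurons. This is the analogue of the weak Brownian motions in \cite{FWY}.
\end{remark}

For a Brownian motion $X$ and $s>0$, let $\mathcal B_s$ be the set of all $G\in L^2(\Omega,\mathcal F_T,\PP)$ whose Wiener chaos components $G_n$ satisfy $\sum_n(1+n)^s\Vert G_n\Vert_{L^2(\PP)}^2\le1$.

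\begin{corollary}[Worst-case errors]\label{CorSobolev}
Let $X$ be a $d$-dimensional Brownian motion, let $\rho$ be regular, and let Assumption~\ref{AssRho} hold. Then,
\begin{equation*}
\sup_{G\in\mathcal B_s}\dist_2(G,\cC_{\infty,k})=(2k+2)^{-s/2}\qquad\text{and}\qquad\sup_{G\in\mathcal B_s}\dist_2(G,\cH_{\infty,k})=(2k+3)^{-s/2}.
\end{equation*}
\end{corollary}

For logistic $\rho$ and $k\ge2$, we have only a lower bound at the level of tensors. It shows that the width needed in Proposition~\ref{PropTensor} lies between $n/3$ and $\lceil n/2\rceil$. The kernel in its proof is atomic, so it does not give a lower bound in $L^p(\PP)$.

\begin{proposition}\label{PropGrid}
Let $\rho$ be logistic and let $n>3k$. Then, there is $g\in C([0,T];\R^d)$ such that $g^{\otimes n}$ is not in the closure of $\linspan\{\varphi^{\otimes n}:\varphi\in\cN_{d,k}\}$.
\end{proposition}

\section{Examples}\label{SecEx}

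Each payoff in the experiments of \cite[Section~6]{NS} is a function of one integral $W(g)_T$ with $g$ affine in time. Such a $g$ is the uniform limit of the networks $\varepsilon^{-1}\tanh(\varepsilon g)\in\cN_{d,1}$, so our obstruction does not apply to these payoffs. It does apply once the average in an Asian option is monitored discretely. Both examples below are proved in Section~\ref{SecProofsEx}.

\begin{example}[Asian call with finitely many fixing dates]\label{ExAsian}
Let Assumptions~\ref{AssInt}, \ref{AssGauss}, and~\ref{AssRho} hold, and let $q>J(\rho,k)$. Then, for all dates $0<s_1<\dots<s_q\le T$ and every strike $K\in\R$,
\begin{equation*}
G:=\max\Big(\frac1q\sum_{j=1}^qX^1_{s_j}-K,0\Big)\qquad\text{satisfies}\qquad\dist_1(G,\cR_k+\cH_{\infty,k})>0.
\end{equation*}
For $\rho=\tanh$ and $k=1$, this holds for every $q\ge3$. Note that $G$ can be replicated if $X$ is a Brownian motion.
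\end{example}

\begin{example}[An explicit lower bound]\label{ExExplicit}
Let $X$ be a one-dimensional Brownian motion, let $T=4$, and let $\rho$ be logistic. The claims $G:=\sign(X_2-X_1)$ and $G':=G\cdot(X_4-X_3)$ have $L^2(\PP)$-norm one, and $G'$ is replicated by buying or selling one share at time $3$. Nevertheless,
\begin{equation*}
\min\big(\dist_2(G,\cC_{\infty,1}),\ \dist_2(G',\cH_{\infty,1})\big)\ \ge\ \frac{1}{6\sqrt{3\pi}}\ >\ 0.054.
\end{equation*}
\end{example}

\section{Proofs}\label{SecProofs}

\subsection{Proof of results in Section~\ref{SecUpper}}\label{SecProofsUpper}

We use \cite[Theorem~1]{LLPS} in the following form: if $u\in C(\R)$ is not a polynomial, then the functions $u(a\cdot+b)$, $a,b\in\R$, span a dense subspace of $C([0,T])$. For regular $\rho$, this applies to both $\rho$ and $\rho^2$.

The \emph{differences} of scalar neurons also span a dense subspace. Indeed, their span contains the constants (take $a=0$), hence the constant neurons, and hence all neurons. By varying one component at a time, it follows that $\linspan\cN_{d,1}$ is dense in $C([0,T];\R^d)$.

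\begin{proof}[Proof of Theorem~\ref{ThmQuad}]
We first let $d=1$. We extend $\Lambda$ complex-bilinearly and apply it to functions on $\R$ by restriction. For $\xi,\tau\in\R$, define
\begin{equation*}
\Phi(\xi,\tau):=\Lambda\big(e^{\ii(\tau/2+\xi)\cdot},e^{\ii(\tau/2-\xi)\cdot}\big)=\sum_{j=0}^\infty\gamma_j(\xi)\tau^j.
\end{equation*}
The function $\Phi$ is bounded. Expanding both factors $e^{\ii\tau t/2}$ shows that each $\gamma_j$ is smooth with $\Vert\gamma_j\Vert_\infty\le CT^j/j!$, and $\gamma_j$ is even since $\Lambda$ is symmetric. Our aim is to prove that every $\gamma_j$ is constant.

\emph{Step 1: A Fourier identity.} For every continuous $u$ with compact support and all $a,\tau\in\R$, we have
\begin{equation}\label{EqFourier}
\int_\R e^{-\ii\tau b}\Lambda\big(u(a\cdot+b),u(a\cdot+b)\big)db=\frac1{2\pi}\int_\R\Phi(a\xi,a\tau)\,\widehat u\big(\tfrac\tau2+\xi\big)\widehat u\big(\tfrac\tau2-\xi\big)d\xi.
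\end{equation}
For smooth $u$, this follows by inserting $u(at+b)=\frac1{2\pi}\int\widehat u(\zeta)e^{\ii\zeta b}e^{\ii a\zeta t}d\zeta$ into both arguments of $\Lambda$. The general case follows by mollification. The left-hand sides converge because the mollifications converge uniformly with supports in a fixed interval, and the right-hand sides converge by Plancherel's theorem.

\emph{Step 2: Truncation of $\rho$.} Let $m$ and $r=\rho^{(m)}$ be as in Definition~\ref{DefAct}. Then, $r\in L^1(\R)$, and therefore $\rho^{(i)}(x)=O(|x|^{m-1-i})$ as $|x|\to\infty$ for every $i\ge0$. Fix a real $\chi\in C_c^\infty((-2,2))$ with $\chi=1$ on $[-1,1]$, and set $u_R:=\chi(\cdot/R)\rho$. For large $R$, the Leibniz rule gives
\begin{equation}\label{EqTail}
|u_R^{(i)}(x)|\le C_iR^{m-1-i}\qquad\text{for }|x|\ge R/4\text{ and }i\ge0.
\end{equation}
It also shows that $u_R^{(m)}-\chi(\cdot/R)r$ is $O(1/R)$ and supported in $[-2R,2R]$. Hence, $u_R^{(m)}\to r$ in $L^2(\R)$, so that
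\begin{equation}\label{EqSpec}
\xi^{2m}|\widehat u_R(\xi)|^2\longrightarrow|\widehat r(\xi)|^2\qquad\text{in }L^1(\R)\text{ as }R\to\infty.
\end{equation}

\emph{Step 3: Averaging over the weight.} Fix $j\ge0$ and assume that $\gamma_i$ is constant for all $i<j$. Put $\nu:=j+2m$, and let $\omega$ be the $\nu$-th derivative of an arbitrary function in $C_c^\infty((0,\infty))$. Thus, $\int a^i\omega(a)da=0$ for $0\le i<\nu$. Define
\begin{equation*}
E_R(b):=\int\omega(a)\Lambda\big(u_R(a\cdot+b),u_R(a\cdot+b)\big)da,\qquad\Gamma(\xi):=\int\omega(a)a^j\gamma_j(a\xi)da.
\end{equation*}
Let $R$ be so large that $aT\le R/4$ on the support of $\omega$. For $|b|\le R/2$, the function $u_R(a\cdot+b)$ is a neuron on $[0,T]$, so $E_R(b)=0$ by hypothesis. Clearly, $E_R(b)=0$ for $|b|\ge3R$ as well. For the remaining $b$, we integrate by parts $\nu$ times in $a$ and use \eqref{EqTail} to get $|E_R(b)|\le CR^{2m-2-\nu}$. Consequently,
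\begin{equation}\label{EqSmall}
\big|\widehat E_R^{(j)}(0)\big|\le\int|b|^j|E_R(b)|db=O\big(R^{j+2m-1-\nu}\big)=O(R^{-1}).
\end{equation}

On the other hand, the induction hypothesis and the vanishing moments of $\omega$ imply that $\int\omega(a)\Phi(a\xi,a\tau)da=\tau^j\Gamma(\xi)+O(|\tau|^{j+1})$ as $\tau\to0$, uniformly in $\xi$. We integrate \eqref{EqFourier} against $\omega$, divide by $\tau^j$, and let $\tau\to0$. Since translations are continuous in $L^2(\R)$ and $\widehat E_R$ is smooth, this yields
\begin{equation}\label{EqMoment}
\frac{\widehat E_R^{(j)}(0)}{j!}=\lim_{\tau\to0}\frac{\widehat E_R(\tau)}{\tau^j}=\frac1{2\pi}\int_\R\Gamma(\xi)|\widehat u_R(\xi)|^2d\xi.
\end{equation}
The function $\Gamma$ is even and bounded. By Taylor's formula and the vanishing moments, $\Gamma(\xi)=O(\xi^{2m})$ at zero. Hence, $\beta(\xi):=\xi^{-2m}\Gamma(\xi)$ is bounded, and it is $O(\xi^{-2})$ at infinity. Letting $R\to\infty$ in \eqref{EqMoment} and using \eqref{EqSpec} and \eqref{EqSmall}, we obtain $\int_0^\infty\beta|\widehat r|^2d\xi=0$. The same argument applies to $\omega(\cdot/\lambda)$, which replaces $\Gamma$ by $\lambda^{j+1}\Gamma(\lambda\cdot)$. Therefore,
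\begin{equation}\label{EqConv}
\int_0^\infty\beta(\lambda\xi)|\widehat r(\xi)|^2d\xi=0\qquad\text{for all }\lambda>0.
\end{equation}

\emph{Step 4: Mellin inversion.} For $z\in(0,1)$, we integrate \eqref{EqConv} against $\lambda^{z-1}d\lambda$ and find
\begin{equation*}
\int_0^\infty\lambda^{z-1}\beta(\lambda)d\lambda\cdot\int_0^\infty\xi^{-z}|\widehat r(\xi)|^2d\xi=0.
\end{equation*}
Both integrals converge absolutely, the second because $\widehat r$ is bounded and square-integrable. The second is positive since $r$ is real and non-zero. Thus, the Mellin transform of $\beta$ vanishes on $(0,1)$, and by analyticity on the strip $0<\operatorname{Re}z<1$. It follows that $\beta=0$ on $(0,\infty)$.

In particular, $\Gamma(1)=0$ for every admissible $\omega$, which means that $a\mapsto a^j\gamma_j(a)$ is a polynomial on $(0,\infty)$. So $\gamma_j$ is a bounded Laurent polynomial on $(0,\infty)$ and hence constant there. As $\gamma_j$ is even and continuous, the induction is complete.

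\emph{Step 5: Conclusion for $d=1$.} Since $\Phi$ does not depend on $\xi$, we have $\Lambda(e^{\ii\zeta\cdot},e^{\ii\zeta'\cdot})=\Lambda(e^{\ii(\zeta+\zeta')\cdot},1)$ for all $\zeta,\zeta'\in\R$. By the Stone-Weierstrass theorem, $\Lambda(g,h)=\Lambda(gh,1)$ for all continuous $g,h$. The functional $\Lambda(\cdot,1)$ thus vanishes on every $\rho^2(a\cdot+b)$. These functions span a dense subspace, so $\Lambda=0$.

\emph{Step 6: General $d$.} Put $\Lambda_{il}(u,v):=\Lambda(ue_i,ve_l)$. Then, $\sum_{i,l}\Lambda_{il}(u_i,u_l)=0$ for all scalar neurons $u_1,\dots,u_d$. Taking differences in two slots $i\ne l$ gives $\Lambda_{il}(u_i-u_i',u_l-u_l')=0$, and hence $\Lambda_{il}=0$. It follows that $\Lambda_{ii}(u,u)$ has the same value for all scalar neurons $u$. On constant neurons, it equals $\rho(b)^2\Lambda_{ii}(1,1)$. Since $\rho^2$ is not constant, this value is zero, and the case $d=1$ yields $\Lambda_{ii}=0$.
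\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropTensor}]
If a bounded bilinear form vanishes on $\varphi^{\otimes2}$ for all neurons $\varphi$, then its symmetric part is zero by Theorem~\ref{ThmQuad}, so it vanishes on $g^{\otimes2}$. By the Hahn-Banach theorem, $g^{\otimes2}$ is a limit of linear combinations of squares of neurons. We have already seen that $g$ is a limit of linear combinations of neurons.

Now, write $n=n_1+\dots+n_k$ with $n_j\in\{0,1,2\}$, so that $g^{\otimes n}=\sym(g^{\otimes n_1}\otimes\dots\otimes g^{\otimes n_k})$. Tensor products and symmetrization are continuous for the projective norm. Hence, $g^{\otimes n}$ is a limit of linear combinations of tensors $\sym(\varphi_1^{\otimes n_1}\otimes\dots\otimes\varphi_k^{\otimes n_k})$ with neurons $\varphi_j$. Up to a positive factor, such a tensor is a coefficient of the polynomial $\R^k\ni c\mapsto(\sum_jc_j\varphi_j)^{\otimes n}$, and thus a linear combination of its values.
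\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
For continuous adapted $V$, the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities give
\begin{equation}\label{EqBDG}
\Big\Vert\int_0^TV_th(t)^\top dX_t\Big\Vert_{L^p(\PP)}\le C_p\Vert V\Vert_{S^{2p}}\Vert h\Vert_{L^{2p}(X)}.
\end{equation}
Moreover, $\linspan\cN_{d,1}$ is dense in $L^{2p}(X)$ by Proposition~\ref{PropNS}~\ref{NS1}. It therefore suffices to approximate $W(g)^n$ in $S^{2p}$ by linear combinations of $W(\varphi)^n$ with $\varphi\in\cN_{d,k}$, where we may assume $n\ge1$.

By Proposition~\ref{PropNS}~\ref{NS1} with exponent $2np$ and H\"older's inequality, we may also assume that $g$ is continuous. For the same reason, $(g_1,\dots,g_n)\mapsto W(g_1)\cdots W(g_n)$ is a bounded multilinear map from $C([0,T];\R^d)^n$ to $S^{2p}$. The claim now follows from Proposition~\ref{PropTensor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorRandom}]
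Almost surely, the sampled parameters are dense in the parameter space for every $n$. A network depends continuously on its parameters in the supremum norm. By Proposition~\ref{PropNS}~\ref{NS1} and \eqref{EqBDG}, the sampled features therefore have the same closed spans as those in Theorem~\ref{ThmUpper} with $k=k_n$. Hence, the closures of the two spaces contain $\cC_\infty$ and $\cH_\infty$, respectively.
\end{proof}

\subsection{Proof of results in Section~\ref{SecLower}}\label{SecProofsLower}

\subsubsection{Polynomial identities}

A form depends only on the first component of its argument. We may thus assume $d=1$ in this subsection.

\begin{proof}[Proof of Proposition~\ref{PropForm} for holonomic $\rho$]
Let $s\ge1$ bound the order of $L$ and the degrees of its coefficients. For an integer $D>s$, consider the space of distributions
\begin{equation*}
\mathcal E_D:=\linspan\{x^\beta\rho^{(\alpha)}:0\le\alpha,\beta<D\}.
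\end{equation*}
The operators $x^\beta\partial^\alpha L$ with $\alpha,\beta<D-s$ annihilate $\rho$ and lie in $\linspan\{x^\beta\partial^\alpha:\alpha,\beta<D\}$. They are linearly independent because the algebra of differential operators with polynomial coefficients has no zero divisors. Hence, $\dim\mathcal E_D\le D^2-(D-s)^2\le2sD$.

Set $n:=2k+1$. For $\pi:\{1,\dots,n\}\to\{1,\dots,k\}$, $a\in(\R\setminus\{0\})^k$, and $b\in\R^k$, let
\begin{equation*}
u_{\pi,a,b}(t):=\prod_{i=1}^n\rho(a_{\pi(i)}t_i+b_{\pi(i)}),\qquad t\in\R^n.
\end{equation*}
Let $\alpha,\beta\in\{0,\dots,D-1\}^n$. In the coordinates $x_i=a_{\pi(i)}t_i+b_{\pi(i)}$, the distribution $t^\beta\partial^\alpha u_{\pi,a,b}$ becomes
\begin{equation}\label{EqLaurent}
\bigotimes_{i=1}^na_{\pi(i)}^{\alpha_i-\beta_i}\,(x_i-b_{\pi(i)})^{\beta_i}\rho^{(\alpha_i)}(x_i).
\end{equation}
This is a Laurent polynomial in $(a,b)$ with coefficients in $\mathcal E_D^{\otimes n}$. The exponent of each $a_j$ lies in $(-nD,nD)$ and that of each $b_j$ in $[0,nD)$. The family \eqref{EqLaurent}, indexed by $\pi$, thus belongs to a vector space that does not depend on $(\alpha,\beta)$ and has dimension at most
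\begin{equation*}
k^n(2nD)^k(nD)^k(2sD)^n=O(D^{2n-1}).
\end{equation*}
There are $D^{2n}$ pairs $(\alpha,\beta)$, so these families are linearly dependent for some $D$ depending only on $s$ and $k$. We obtain an operator $P=\sum_\alpha p_\alpha(t)\partial^\alpha\ne0$, whose coefficients have degree less than $D$ in each variable, such that $Pu_{\pi,a,b}=0$ for all $\pi,a,b$. By continuity, this extends to all $a\in\R^k$.

For $\varphi\in\cN_{1,k}$, the function $\varphi^{\otimes n}$ is a linear combination of the $u_{\pi,a,b}$. Hence, for every $\chi\in C_c^\infty((0,S)^n)$, the form with kernel $P^*\chi$ vanishes on $\cN_{1,k}$, where $P^*$ is the formal adjoint. Its value at $g$ is $\langle Pg^{\otimes n},\chi\rangle$. It remains to show that $Pg^{\otimes n}\ne0$ on $(0,S)^n$ if $g$ has at least $J:=D$ jumps in $(0,S)$.

Choose $\alpha$ with $p_\alpha\ne0$ and $|\alpha|$ maximal. By the degree bound, there are jump times $\tau_1,\dots,\tau_n\in(0,S)$, not necessarily distinct, with $p_\alpha(\tau)\ne0$. Let $d_i\ne0$ be the jump of $g$ at $\tau_i$. On a small interval around $\tau_i$, consider the space of distributions spanned by the piecewise polynomials with a break at $\tau_i$ and by $\delta_{\tau_i},\delta_{\tau_i}',\dots$. Let $\ell_i$ be the linear functional on this space that reads off the coefficient of $\delta_{\tau_i}^{(\alpha_i)}$. For every polynomial $v$, we have
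\begin{equation*}
\ell_i\big(vg^{(l)}\big)=0\quad\text{for }l\le\alpha_i,\qquad\ell_i\big(vg^{(\alpha_i+1)}\big)=v(\tau_i)d_i.
\end{equation*}
The operator $\partial_1\cdots\partial_nP$ has order $|\alpha|+n$, and its coefficient at $\partial^{\alpha+(1,\dots,1)}$ is $p_\alpha$. Every other derivative $\partial^\mu$ occurring in it has $\mu_i\le\alpha_i$ for some $i$. Therefore,
\begin{equation*}
(\ell_1\otimes\dots\otimes\ell_n)\big(\partial_1\cdots\partial_nPg^{\otimes n}\big)=p_\alpha(\tau)\,d_1\cdots d_n\ne0,
\end{equation*}
so $Pg^{\otimes n}$ does not vanish near $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropForm} for logistic $\rho$]
For a bounded function $h$, $c\in(0,S)$, and $u\in I_c:=(0,\min(c,S-c))$, set
\begin{equation*}
\Pi_h(c,u):=h(c+u)h(c-u),\qquad\Sigma_h(c,u):=h(c+u)+h(c-u).
\end{equation*}
Let $\Pi_h^\circ$ and $\Sigma_h^\circ$ arise by subtracting the means over $u\in I_c$, and define for $u,v\in I_c$
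\begin{equation*}
\Delta_h(c,u,v):=\Pi^\circ_h(c,u)\Sigma^\circ_h(c,v)-\Pi^\circ_h(c,v)\Sigma^\circ_h(c,u).
\end{equation*}
Then, $\Vert\Delta_h\Vert_{L^2}^2=2\int_0^SD_h(c)dc$, where $D_h(c)$ is the Gram determinant of $\Pi_h^\circ(c,\cdot)$ and $\Sigma_h^\circ(c,\cdot)$ in $L^2(I_c)$. Note that $D_h(c)=0$ if and only if the points $(\Pi_h(c,u),\Sigma_h(c,u))$ lie on one line for almost every $u\in I_c$.

For $h=\tanh(a\cdot+b)$, the addition theorem gives
\begin{equation*}
\Sigma_h(c,u)=\tanh(2ac+2b)\,\big(1+\Pi_h(c,u)\big),
\end{equation*}
so the points lie on a line. Replacing $h$ by $\alpha+\beta h$ maps $(\Pi,\Sigma)$ affinely to $(\alpha^2+\alpha\beta\Sigma+\beta^2\Pi,\,2\alpha+\beta\Sigma)$. Hence, $\Delta_\varphi=0$ for every $\varphi\in\cN_{1,1}$.

Now, define $F(h):=\langle\Delta_g,\Delta_h\rangle_{L^2}$, which vanishes on $\cN_{1,1}$. The function $\Delta_g$ is antisymmetric in $(u,v)$ and has mean zero in each of these variables. Thus,
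\begin{align*}
F(h)&=2\int_0^S\int_{I_c}\int_{I_c}\Delta_g(c,u,v)\Pi_h(c,u)\Sigma_h(c,v)\,du\,dv\,dc\\
&=\int_0^S\int_{|v|\in I_c}\int_{|u|\in I_c}\Delta_g(c,|u|,|v|)\,h(c+u)h(c-u)h(c+v)\,du\,dv\,dc.
\end{align*}
The linear map $(c,u,v)\mapsto(c+u,c-u,c+v)$ has determinant $-2$. Hence, $F$ is a cubic form whose kernel $f$ is supported in $[0,S]^3$, and
\begin{equation}\label{EqKernel}
\Vert f\Vert_{L^2}^2=2\Vert\Delta_g\Vert_{L^2}^2=4\int_0^SD_g(c)dc,\qquad F(g)=2\int_0^SD_g(c)dc.
\end{equation}

Finally, let $\tau_1<\tau_2$ be consecutive jump times of $g$ in $(0,S)$, and let $x_-,x_0,x_+$ be the values of $g$ immediately before, between, and after them. For all $c$ slightly larger than $(\tau_1+\tau_2)/2$, the map $u\mapsto(\Pi_g(c,u),\Sigma_g(c,u))$ takes each of the values
\begin{equation*}
(x_0^2,2x_0),\qquad(x_0x_+,x_0+x_+),\qquad(x_-x_+,x_-+x_+)
\end{equation*}
on a subinterval of $I_c$. The determinant of the two successive differences is $-(x_+-x_0)^2(x_--x_0)\ne0$. So $D_g(c)>0$ for these $c$, and $F(g)>0$.
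\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropGrid}]
On the grid $t_j:=jT/K$, $j=1,\dots,K$, a neuron has the values $\alpha+\beta/(1+yz^j)$. Here, $\alpha,\beta$ are fixed by $\rho$, and $y,z>0$ are the parameters. For $z\ne1$ and $I\subseteq\{1,\dots,K\}$ with $|I|\le n$, partial fractions in $y$ give
\begin{equation*}
\prod_{j\in I}\Big(\alpha+\frac\beta{1+yz^j}\Big)=\alpha^{|I|}+\sum_{j\in I}\frac{\beta}{1+yz^j}\prod_{l\in I\setminus\{j\}}\Big(\alpha+\frac\beta{1-z^{l-j}}\Big).
\end{equation*}
The last products are rational functions of $z$ that are bounded at infinity. Their poles have order at most $n$ and lie among the at most $K^2$ roots of unity of order at most $K$. Hence, all left-hand sides lie in one space of functions of $(y,z)$ of dimension at most $1+K(1+nK^2)$.

For $j_1<\dots<j_n$, regard the family $\big(\prod_i\varphi_{\pi(i)}(t_{j_i})\big)_\pi$, indexed by $\pi:\{1,\dots,n\}\to\{1,\dots,k\}$, as a function of the parameters of $k$ neurons $\varphi_1,\dots,\varphi_k$. These $\binom Kn$ families lie in a space of dimension $O(K^{3k})$, so they are linearly dependent for large $K$. We obtain coefficients, not all zero, such that $\sum_{j_1<\dots<j_n}\lambda_{j_1,\dots,j_n}\,g(t_{j_1})\cdots g(t_{j_n})=0$ for all $g\in\cN_{1,k}$, where the case $z=1$ follows by continuity. This expression is a continuous linear functional of $g^{\otimes n}$, and it is non-zero for some continuous $g$.
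\end{proof}

\subsubsection{From polynomial identities to random variables}

Let $\fH:=L^2([0,T];\R^d)$. We write $B(h):=\int_0^Th^\top dB$, and we denote by $I_n$ the multiple Wiener-It\^o integral and by $\mathrm D$ the Malliavin derivative with respect to $B$ (see \cite[Chapter~1]{Nua}).

\begin{lemma}\label{LemmaBounded}
Let $f\in\fH^{\otimes n}$ be symmetric. There are random variables $Z_\varepsilon(f)$, $\varepsilon>0$, depending measurably on $f$, with the following properties.
\begin{enumerate}
\item We have $|Z_\varepsilon(f)|\le C_n\varepsilon^{-1/2}$ with $C_n$ independent of $f$, and $Z_\varepsilon(f)\to I_n(f)$ in $L^2(\PP)$ as $\varepsilon\to0$.
\item If $\langle f,v^{\otimes n}\rangle=0$ for all $v\in V:=\linspan\{v_1,\dots,v_q\}\subseteq\fH$, then $\E[Z_\varepsilon(f)G]=0$ for every integrable $G=\eta(B(v_1),\dots,B(v_q))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l=0,\dots,n$, let $\Xi_l$ be the $\fH^{\otimes l}$-valued random variable obtained by applying $I_{n-l}$ to $n-l$ of the variables of $f$. Then, $\Xi_0=I_n(f)$, $\Xi_n=f$, and $\mathrm D\Xi_l=(n-l)\Xi_{l+1}$ for $l<n$. Consequently, $Q:=\sum_l\Vert\Xi_l\Vert^2$ has moments of all orders and satisfies $\Vert\mathrm D^lQ\Vert\le(2n)^lQ$. For $\Psi:=e^{-\varepsilon Q}$, the chain rule gives
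\begin{equation}\label{EqPsi}
\Vert\mathrm D^l\Psi\Vert\le C_n\,\varepsilon Q\,(1+\varepsilon Q)^{n-1}e^{-\varepsilon Q},\qquad1\le l\le n.
\end{equation}
We define
\begin{equation}\label{EqZ}
Z_\varepsilon(f):=\sum_{l=0}^n(-1)^l\binom nl\langle\mathrm D^l\Psi,\Xi_l\rangle.
\end{equation}
This is a fixed continuous function of $(\Xi_0,\dots,\Xi_n)$, and the latter depends linearly and $L^2$-continuously on $f$, which gives a jointly measurable version. By \eqref{EqPsi}, and after enlarging $C_n$, we have $|Z_\varepsilon(f)|\le C_n\min(Q^{1/2},\varepsilon^{-1/2})$ and $Z_\varepsilon(f)\to\Xi_0$ almost surely. This proves (i).

For (ii), first let $\eta\in C_c^\infty(\R^q)$. We claim that
\begin{equation}\label{EqIBP}
\sum_{l=0}^n(-1)^l\binom nl\E\big[G\langle\mathrm D^l\Psi,\Xi_l\rangle\big]=\E\big[\Psi\langle\mathrm D^nG,f\rangle\big].
\end{equation}
If $\Psi$ and $G$ are kept fixed, then both sides are linear and continuous in the symmetric tensor $f$. It is thus enough to consider $f=e^{\otimes n}$ with $\Vert e\Vert=1$. In this case, $\Xi_l=\He_{n-l}(B(e))e^{\otimes l}$, so the sum in \eqref{EqZ} equals $(B(e)-\partial_e)^n\Psi$, where $\partial_e:=\langle\mathrm D\,\cdot\,,e\rangle$. Now, \eqref{EqIBP} follows from $n$ Gaussian integrations by parts.

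The derivative $\mathrm D^nG$ takes values in the symmetric tensors over $V$, which are spanned by the powers $v^{\otimes n}$, $v\in V$. So the right-hand side of \eqref{EqIBP} vanishes. Since $Z_\varepsilon(f)$ is bounded, (ii) follows for general $\eta$ by approximation in $L^1$.
\end{proof}

Next, we isolate the Gaussian part of $W(g)_T$. Under Assumption~\ref{AssGauss}, we have $X_t=e^{-\kappa t}X_0+\int_0^te^{-\kappa(t-s)}(\sigma_sdB_s+dY_s)$. The stochastic Fubini theorem therefore gives
\begin{equation}\label{EqRep}
W(g)_T=\mu(g)+B(Ug),\qquad(Ug)(s):=\sigma_s^\top\Big(g(s)-\kappa\int_s^Te^{-\kappa(t-s)}g(t)dt\Big),
\end{equation}
where $\mu(g)$ is a measurable function of $(\sigma,Y)$. For each realization of $\sigma$, the operator $U$ is bounded and invertible on $\fH$, being the composition of an invertible multiplication operator with the identity plus a Volterra operator.

For a form $F$ of degree $n$, let $f^U\in\fH^{\otimes n}$ be the symmetric tensor with $\langle f^U,(Ug)^{\otimes n}\rangle=F(g)$ for all $g\in\fH$. We denote by $\E_B$ the expectation over $B$ with $(\sigma,Y)$ frozen. Moreover, let $\cK_F$ be the $L^1(\PP)$-closure of the span of all integrable random variables $\eta(W(g_1)_T,\dots,W(g_q)_T)$ such that $F$ vanishes on $\linspan\{g_1,\dots,g_q\}$.

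\begin{lemma}\label{LemmaTransfer}
Let Assumptions~\ref{AssInt} and~\ref{AssGauss} hold, and let $F$ be a form of degree $n\ge1$.
\begin{enumerate}
\item\label{Tr1} Every $G\in\cK_F\cap L^2(\PP)$ satisfies $\E_B[G\,I_n(f^U)]=0$ almost surely.
\item\label{Tr2} If $F(g)\ne0$ and $\eta(W(g)_T)\in\cK_F\cap L^2(\PP)$, then $\eta$ agrees almost everywhere with a polynomial of degree less than $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{EqRep} and Lemma~\ref{LemmaBounded}, we have $\E_B[G\,Z_\varepsilon(f^U)]=0$ almost surely for every generator $G$ of $\cK_F$. As $Z_\varepsilon(f^U)$ is bounded by a deterministic constant, this extends to all $G\in\cK_F$. If also $G\in L^2(\PP)$, then $\E_B[G^2]<\infty$ almost surely, and letting $\varepsilon\to0$ along a sequence proves \ref{Tr1}.

For \ref{Tr2}, consider the forms $F_l(h):=F(h)\langle h^1,g^1\rangle_{L^2}^l$ of degree $n+l$, $l\ge0$. They satisfy $F_l(g)\ne0$ and $\cK_F\subseteq\cK_{F_l}$. Put $s:=\Vert Ug\Vert>0$ and $\xi:=B(Ug)/s$, which is standard normal under $\E_B$. Applying \ref{Tr1} to $F_l$ yields, almost surely,
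\begin{equation*}
s^{-n-l}F_l(g)\,\E_B\big[\eta(\mu(g)+s\xi)\He_{n+l}(\xi)\big]=0\qquad\text{for all }l\ge0.
\end{equation*}
Thus, all Hermite coefficients of $\eta(\mu(g)+s\,\cdot)$ of order at least $n$ vanish.
\end{proof}

\begin{lemma}\label{LemmaIncl}
Let Assumption~\ref{AssInt} hold and let $S\in(0,T)$. Let $F$ be a form of degree $n$ that vanishes on $\cN_{d,k}$ and whose kernel is supported in $[0,S]^n$. Put $\widetilde F(h):=F(h)\int_S^Th^1(t)dt$. Then, $\cR_k\subseteq\cK_F$ and $\cR_k+\cH_{\infty,k}\subseteq\cK_{\widetilde F}$.
\end{lemma}

\begin{proof}
The span of $k$ neurons is contained in $\cN_{d,k}$, so $\cR_k\subseteq\cK_F\subseteq\cK_{\widetilde F}$. In particular, $\cK_{\widetilde F}$ contains the constants.

Now, let $\theta_t:=W(\varphi)_t^l\psi(t)$ with $l\ge0$, $\varphi\in\cN_{d,k}$, and $\psi\in\cN_{d,1}$. This process is continuous and lies in $S^2$, so its left-point step approximations converge to it in $S^2$ as the mesh tends to zero. By the Burkholder-Davis-Gundy inequality and Assumption~\ref{AssInt}, the corresponding Riemann sums converge to $\int_0^T\theta_t^\top dX_t$ in $L^1(\PP)$. We use partitions that contain $S$. Each summand $W(\varphi)_s^l\psi(s)^\top(X_t-X_s)$ is then a function of $W(\one_{[0,s]}\varphi)_T$ and $W(\one_{(s,t]}\psi(s))_T$, where $t\le S$ or $s\ge S$.

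Let $h$ be a linear combination of these two integrands. If $t\le S$, then $\int_S^Th^1=0$. If $s\ge S$, then $h$ is a multiple of $\varphi$ on $[0,S]$, so $F(h)=0$. In both cases $\widetilde F(h)=0$, and the summand belongs to $\cK_{\widetilde F}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Set $n:=2k+1$ and $S:=T/2$. By Proposition~\ref{PropForm}, there are a c\`agl\`ad step function $g:[0,T]\to\R^d$ vanishing on $(S,T]$ and a form $F$ as in Lemma~\ref{LemmaIncl} with $F(g)\ne0$. Lemma~\ref{LemmaTransfer}~\ref{Tr2} shows that $W(g)_T^n\notin\cK_F$. As $\cK_F$ is closed and contains $\cR_k$, this proves \ref{Low1}.

For \ref{Low2}, put $w:=\one_{(S,T]}e_1$ and
\begin{equation*}
G:=\int_0^TW(g)_t^nw(t)^\top dX_t=W(g)_T^n\,W(w)_T\in\cH_{n+1}.
\end{equation*}
Given $(\sigma,Y)$, the component of $G$ in the Wiener chaos of order $n+1$ is $I_{n+1}((Ug)^{\otimes n}\otimes Uw)$ by \eqref{EqRep}. Let $\widetilde f^U$ be the tensor associated with $\widetilde F$. Since $\widetilde F(g+\lambda w)=\lambda(T-S)F(g)$, we find
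\begin{equation*}
\E_B\big[G\,I_{n+1}(\widetilde f^U)\big]=(n+1)!\,\big\langle\widetilde f^U,(Ug)^{\otimes n}\otimes Uw\big\rangle=n!\,(T-S)F(g)\ne0.
\end{equation*}
Hence, $G\notin\cK_{\widetilde F}$ by Lemma~\ref{LemmaTransfer}~\ref{Tr1}, and \ref{Low2} follows from Lemma~\ref{LemmaIncl}.

In particular, $\cK_{\widetilde F}$ is a proper closed subspace of $L^1(\Omega,\mathcal F_T,\PP)$, so the Hahn-Banach theorem gives \ref{Low3}. The last assertion follows by combining \ref{Low1} and \ref{Low2} with Theorem~\ref{ThmUpper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorSobolev}]
Here, we may take $U$ to be the identity. For continuous $g$, the integral $I_n((\one_{[0,t]}g)^{\otimes n})$ is a polynomial of degree at most $n$ in $W(g)_t$ whose coefficients are continuous functions of $t$. Moreover,
\begin{equation*}
I_n(g^{\otimes n})=n\int_0^TI_{n-1}\big((\one_{[0,t]}g)^{\otimes(n-1)}\big)g(t)^\top dX_t.
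\end{equation*}
Hence, the $L^2(\PP)$-closures of $\cC_N$ and $\cH_N$ contain all Wiener chaoses of order at most $N$. Every $G\in\mathcal B_s$ is within distance $(N+2)^{-s/2}$ of the sum of these chaoses. Theorem~\ref{ThmUpper} thus gives the upper bounds, with $N=2k$ and $N=2k+1$, respectively.

Conversely, let $F$ be as in the previous proof. By Lemma~\ref{LemmaTransfer}~\ref{Tr1} and Lemma~\ref{LemmaIncl}, the non-zero random variables $I_{2k+1}(f^U)$ and $I_{2k+2}(\widetilde f^U)$ are orthogonal to $\cC_{\infty,k}$ and $\cH_{\infty,k}$, respectively. After normalization, they attain the bounds.
\end{proof}

\subsection{Proof of results in Section~\ref{SecEx}}\label{SecProofsEx}

\begin{proof}[Proof of Example~\ref{ExAsian}]
We have $G=\eta(W(ge_1)_T)$ with $g:=\frac1q\sum_j\one_{[0,s_j]}$ and $\eta(x):=\max(X_0^1+x-K,0)$. Choose $S\in(s_{q-1},s_q)$. Then, $g$ has $q-1\ge J$ jumps in $(0,S)$, and $\int_S^Tg>0$. With $F$ from Proposition~\ref{PropForm}, we therefore have $\widetilde F(ge_1)\ne0$. Since $\eta$ is not a polynomial, Lemma~\ref{LemmaTransfer}~\ref{Tr2} shows that $G\notin\cK_{\widetilde F}$, and the claim follows from Lemma~\ref{LemmaIncl}.
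\end{proof}

\begin{proof}[Proof of Example~\ref{ExExplicit}]
We use the form $F$ with kernel $f$ from the logistic case of Proposition~\ref{PropForm}, for $S=3$ and $g=\one_{(1,2]}$. For $c\in(1,3/2)$, the pair $(\Pi_g,\Sigma_g)$ takes the values $(1,2)$, $(0,1)$, and $(0,0)$ on subintervals of $I_c=(0,c)$ of lengths $c-1$, $3-2c$, and $2c-2$. The Gram determinant of $1,\Pi_g,\Sigma_g$ is therefore the product of these lengths, and it also equals $cD_g(c)$. By symmetry about $c=3/2$,
\begin{equation*}
\int_0^3D_g(c)dc\ge2\int_1^{3/2}\frac{2(c-1)^2(3-2c)}{c}dc\ge\frac83\int_0^{1/2}x^2(1-2x)dx=\frac1{36}.
\end{equation*}
Thus, \eqref{EqKernel} gives $F(g)\ge\Vert f\Vert_{L^2}/6$.

Let $Z:=I_3(f)$, so that $\Vert Z\Vert_{L^2(\PP)}\le\sqrt6\,\Vert f\Vert_{L^2}$. By Lemma~\ref{LemmaTransfer}~\ref{Tr1} and Lemma~\ref{LemmaIncl}, $Z$ is orthogonal to $\cC_{\infty,1}$. With $\xi:=X_2-X_1$, we have $\E[GZ]=F(g)\E[\sign(\xi)\He_3(\xi)]=-\sqrt{2/\pi}\,F(g)$. Hence,
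\begin{equation*}
\dist_2(G,\cC_{\infty,1})\ge\frac{|\E[GZ]|}{\Vert Z\Vert_{L^2(\PP)}}\ge\frac{\sqrt{2/\pi}}{6\sqrt6}=\frac1{6\sqrt{3\pi}}.
\end{equation*}
By the same lemmas, $Z':=Z\cdot(X_4-X_3)=I_4(f\otimes\one_{(3,4]})$ is orthogonal to $\cH_{\infty,1}$. Since $\E[G'Z']=\E[GZ]$ and $\Vert Z'\Vert_{L^2(\PP)}=\Vert Z\Vert_{L^2(\PP)}$, the same bound holds for $G'$.
\end{proof}

\end{document}
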